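\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\mainmatter

\title{Appending a column by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Greedy column selection requires control of the drop in the smallest singular value caused by each new column. Chr\'etien and Ho bounded this drop in terms of the scalar products between the new column and the old ones. In this paper, we prove their theorem, at full strength, by subtracting a single square from a quadratic form. The same inequality handles several successive columns, and corrects a bound previously stated for that case.
\end{abstract}

\section{Introduction}
{\em Throughout, $X$ is a real $n\times p$ matrix whose columns $X_1,\ldots,X_p$ are unit vectors, and $\Vert\cdot\Vert$ is the Euclidean norm.}

\subsection{Background on the smallest singular value}

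For a nonempty $T\subset\{1,\ldots,p\}$, let $X_T$ be the submatrix with columns indexed by $T$. Eigenvalues are listed in decreasing order, followed by zeros when the index exceeds the size of the matrix. The square of the smallest singular value of $X_T$ is
\begin{align}
\ell(T) & = \lambda_{|T|}\left(X_TX_T^t\right)=\min_{\Vert x\Vert=1}\Vert X_Tx\Vert^2. \label{def}
\end{align}
Taking a coordinate vector for $x$ shows that $\ell(T)\le 1$. The main theorem of Chr\'etien and Ho \cite[Section 2.1]{CH}, restated below as Theorem~\ref{one}, bounds the decrease of $\ell(T)$ when one index is added to $T$.

\subsection{Previous approaches to the perturbation bound}

The proof in \cite{CH} starts from the characteristic polynomial of a rank-one update, written in an eigenbasis. The resulting rational function is compared with one having only two poles. A root of the latter is computed, and then estimated in two ways. Chr\'etien and Darses \cite[Section 3]{CD} had treated bordered matrices by a similar method.

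The theorem also follows from general results on block matrices. Its two halves correspond to Weyl's inequality and to a quadratic residual bound of the kind studied by Mathias \cite{M}. Both are contained in a theorem of Li and Li \cite[Theorem 2]{LL}, whose argument for an extreme eigenvalue uses a Schur complement, the law of inertia and the solution of a quadratic inequality.

The shortest earlier route we know is the standard reduction of a block quadratic form to a form in the norms of the blocks; see \cite[Section 4.3.1]{BG} for a recent account. Here it has three steps: reduce to a $2\times2$ matrix by the Cauchy--Schwarz inequality, compute the least eigenvalue of that matrix, and estimate the resulting square root in two ways, as in \cite[Example 1]{LL}.

\subsection{Contribution of the paper}

We replace these three steps by the subtraction of one square. The proof uses only \eqref{def}: no eigenvalue is computed, no matrix is inverted and no equation is solved. Absorbing a cross term into a weighted square is a classical device (Young's inequality), and we claim neither this device nor the statement as new. Our observation is that \emph{the error term of the theorem can itself serve as the weight}, after which both halves of the bound can be read off the coefficients.

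\section{Main results}

Theorem~\ref{one} is the bound of \cite{CH}, and Corollary~\ref{coh} is its formulation in terms of coherence. Corollary~\ref{many} reuses the key inequality for several columns. It is not needed for the theorem.

\subsection{Appending one vector: a single square}

\begin{theorem}[Chr\'etien and Ho]\label{one}
Let $T_0\subset\{1,\ldots,p\}$ have $s_0\ge1$ elements and let $j\notin T_0$. Write $\lambda=\lambda_{s_0}(X_{T_0}X_{T_0}^t)$ and $b=X_{T_0}^tX_j$. Then
\begin{align*}
\lambda_{s_0+1}\left(X_{T_0}X_{T_0}^t+X_jX_j^t\right) & \ge \lambda-\delta,
\qquad\text{where}\quad
\delta=\min\left(\Vert b\Vert,\frac{\Vert b\Vert^2}{1-\lambda}\right).
\end{align*}
The quotient is read as $+\infty$ when $\lambda=1$.
\end{theorem}

\begin{proof}
Let $x\in\mathbb R^{s_0}$ and $y\in\mathbb R$ satisfy $\Vert x\Vert^2+y^2=1$. By \eqref{def}, we must show that $Q=\Vert X_{T_0}x+yX_j\Vert^2$ is at least $\lambda-\delta$. Expanding, we get
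\begin{align*}
Q & \ge \lambda\Vert x\Vert^2+2y\langle b,x\rangle+y^2.
\end{align*}
If $b=0$, we are done, since $\lambda\le1$. Otherwise $\delta>0$, and subtracting $\Vert\delta x+yb\Vert^2/\delta$ from the right-hand side leaves
\begin{align}
Q & \ge (\lambda-\delta)\,\Vert x\Vert^2+\left(1-\frac{\Vert b\Vert^2}{\delta}\right)y^2. \label{key}
\end{align}
By the definition of $\delta$, the coefficient of $y^2$ equals $1-\delta$ or $\lambda$. Both are at least $\lambda-\delta$. \qed
\end{proof}

Let $\mu=\max_{k\ne l}|\langle X_k,X_l\rangle|$ be the coherence of $X$. Since $\delta$ increases with $\Vert b\Vert$, we recover the first corollary of \cite{CH}. Its hypothesis always holds for $\alpha=1$.

\begin{corollary}\label{coh}
If moreover $\Vert b\Vert^2\le\alpha s_0\mu^2$, then
\begin{align*}
\ell(T_0\cup\{j\}) & \ge \lambda-\min\left(\sqrt{\alpha s_0\mu^2},\frac{\alpha s_0\mu^2}{1-\lambda}\right).
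\end{align*}
\end{corollary}

\begin{remark}\label{free}
The derivation of \eqref{key} is valid for every $\delta>0$. For $b\neq0$, its two coefficients agree at the positive root of $\delta(\delta+1-\lambda)=\Vert b\Vert^2$, and this choice gives
\begin{align*}
\ell(T_0\cup\{j\}) & \ge \frac{1+\lambda-\sqrt{(1-\lambda)^2+4\Vert b\Vert^2}}{2}.
\end{align*}
For $b=0$, this is Theorem~\ref{one}. So the same square also yields the sharper estimate through which the earlier proofs pass. That estimate goes back at least to Dembo \cite{D}.
\end{remark}

\subsection{Appending several vectors}

A bound for $s_1$ successive columns is stated in \cite[Section 2.2]{CH}. The second term of its minimum can be too small, as Appendix~\ref{app} shows. The following result can be used in its place.

\begin{corollary}\label{many}
Let $T_0$ and $\lambda$ be as in Theorem~\ref{one}, and let $T_1=\{j_1,\ldots,j_{s_1}\}$ consist of $s_1$ indices outside $T_0$. Set $S_0=T_0$, $S_k=S_{k-1}\cup\{j_k\}$ and $\beta_k=\Vert X_{S_{k-1}}^tX_{j_k}\Vert$. Then
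\begin{align}
\ell(T_0\cup T_1) & \ge 1-\Big((1-\lambda)^2+2\sum_{k=1}^{s_1}\beta_k^2\Big)^{1/2}. \label{sq}
\end{align}
If $\beta_k^2\le\alpha\,|S_{k-1}|\,\mu^2$ for every $k$, then also
\begin{align}
\ell(T_0\cup T_1) & \ge \lambda-\min\left(\sqrt{\alpha\mu^2}\sum_{i=s_0}^{s_0+s_1-1}\sqrt i,\ \frac{\alpha\mu^2}{1-\lambda}\sum_{i=s_0}^{s_0+s_1-1}i\right), \label{sum}
\end{align}
where the second term is omitted when $\lambda=1$.
\end{corollary}

\begin{proof}
Put $g_k=1-\ell(S_k)\ge0$. Fix $k$ and let $h=(g_{k-1}^2+2\beta_k^2)^{1/2}$. We claim that $g_k\le h$. If $\beta_k=0$, this is Theorem~\ref{one}. Otherwise, apply \eqref{key} to $S_{k-1}$ and $j_k$ with $\delta=h-g_{k-1}>0$, as Remark~\ref{free} allows. The first coefficient is $1-h$, and the second is
\begin{align*}
1-\frac{\beta_k^2}{h-g_{k-1}} & = 1-\frac{h+g_{k-1}}2\ \ge\ 1-h.
\end{align*}
This proves the claim. Summing the inequalities $g_k^2-g_{k-1}^2\le2\beta_k^2$ gives \eqref{sq}.

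The first bound in \eqref{sum} follows by summing $g_k-g_{k-1}\le\beta_k$, which holds by Theorem~\ref{one}. The second follows from \eqref{sq}, because $\sqrt{g^2+2u}\le g+u/g$ for $g>0$ and $u\ge0$. \qed
\end{proof}

\section{A consequence for greedy column selection}

Algorithm~1 of \cite{CH} updates a running estimate $\eta$ of $\ell(T)$, and computes a smallest eigenvalue at every iteration in order to do so. This computation can be dropped. Indeed, the proof of Theorem~\ref{one} works unchanged for any number $\lambda\le\ell(T_0)$. Start from a singleton $T$ and $\eta=1$, and before adding an index $j$ to $T$, set
\begin{align*}
\eta & \gets \eta-\min\left(\Vert X_T^tX_j\Vert,\frac{\Vert X_T^tX_j\Vert^2}{1-\eta}\right).
\end{align*}
By induction, $\eta\le\ell(T)$ after every addition.

\section{Conclusion}

The linear and quadratic bounds for an appended column both come from the inequality $\Vert\delta x+yb\Vert^2\ge0$, with $\delta$ equal to the loss one wishes to prove. Other values of $\delta$ give the sharper one-column estimate and the bound for successive columns.

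\begin{thebibliography}{9}

\bibitem{BG}
S.~Bradley and C.~Greif, \emph{Classification of double saddle-point systems}, arXiv:2605.14157 (2026).

\bibitem{CD}
S.~Chr\'etien and S.~Darses, \emph{Perturbation bounds on the extremal singular values of a matrix after appending a column}, arXiv:1406.5441 (2014).

\bibitem{CH}
S.~Chr\'etien and O.~Ho, \emph{Feature selection in weakly coherent matrices}, arXiv:1804.01119 (2018).

\bibitem{D}
A.~Dembo, \emph{Bounds on the extreme eigenvalues of positive-definite Toeplitz matrices}, IEEE Trans. Inform. Theory \textbf{34} (1988), 352--355.

\bibitem{LL}
C.-K.~Li and R.-C.~Li, \emph{A note on eigenvalues of perturbed Hermitian matrices}, Linear Algebra Appl. \textbf{395} (2005), 183--190. Revised version: arXiv:2508.08203.

\bibitem{M}
R.~Mathias, \emph{Quadratic residual bounds for the Hermitian eigenvalue problem}, SIAM J. Matrix Anal. Appl. \textbf{19} (1998), 541--550.

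\end{thebibliography}

\appendix

\section{A counterexample for successive perturbations}\label{app}

The corollary in \cite[Section 2.2]{CH} implies that $\ell(T_0\cup T_1)\ge\lambda-\varepsilon$, where
\begin{align*}
\varepsilon & = \frac{\alpha\mu^2s_0}{1-\lambda}+\frac{2(1-\lambda)}{s_0}\sum_{i=s_0+1}^{s_0+s_1}\frac{i}{i-1}.
\end{align*}
This can fail even for $\alpha=1$, a value which is admissible for every matrix. With $e_1,\ldots,e_{15}$ the canonical basis of $\mathbb R^{15}$, take
\begin{align*}
X_i & = \sqrt{\frac{12}{11}}\,\Big(e_i-\frac1{12}\sum_{k=1}^{12}e_k\Big)\quad(1\le i\le12),
\qquad X_i=e_i\quad(13\le i\le15).
\end{align*}
These are unit vectors. The first twelve have pairwise scalar products $-1/11$, and all other pairs are orthogonal, so $\mu=1/11$.

Let $T_0=\{11,\ldots,15\}$ and $T_1=\{1,\ldots,10\}$. The eigenvalues of $X_{T_0}^tX_{T_0}$ are $12/11$, $1$, $1$, $1$ and $10/11$, so $\lambda=10/11$. The sum in $\varepsilon$ has ten terms, each at most $6/5$. Hence
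\begin{align*}
\lambda-\varepsilon & \ge \frac{10}{11}-\frac5{11}-\frac{2}{55}\cdot12=\frac1{55}>0.
\end{align*}
However, $X_1+\cdots+X_{12}=0$, and therefore $\ell(T_0\cup T_1)=0$.

\end{document}
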